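\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\W{\mathrm{W}}
\def\F{\mathcal{F}}
\def\ii{\mathrm{i}}
\def\id{\mathrm{id}}
\def\est{\textnormal{est}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\newcommand{\mean}[1]{\left\langle#1\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The Approximate Rank of Wasserstein Distance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well matrices of squared Wasserstein distances can be approximated by matrices of low rank. For positive $\beta$-H\"older densities on a cube of dimension $n\ge2$ or a torus of dimension $n\ge 1$, we prove that the worst-case entrywise error of the best rank-$r$ approximation is
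\[
(\log r)^{-\kappa+o(1)},\qquad \kappa=\frac{(2\beta+2)(n+2\beta+1)}{n}.
\]
On the torus the same law holds for the tail of the singular values. On both domains, no finite amount of smoothness improves on the $r^{-1/2}$ power law for singular values that holds for every bounded matrix. Blurring changes the answer. For analytic densities, including Gaussian blurs of arbitrary measures, the singular values decay faster than any power, and almost all distances between $N$ measures can be recovered to accuracy $\eps$ from $N\eps^{-o(1)}$ of them.
\end{abstract}

\section{Introduction}

Images, documents and cell populations are often represented as probability measures and compared in the Wasserstein metric. Manifold learning methods such as Wassmap \cite{wassmap} then start from the matrix $D_{ij}=\W_2(\mu_i,\mu_j)^2$, each entry of which requires solving an optimal transport problem. The usual ways of avoiding $N^2$ such problems replace $D$ by a matrix of low rank. Nystr\"om approximation and matrix completion do so explicitly, and linearized or learned Euclidean embeddings \cite{lotwassmap,courty} do so implicitly.

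Rana, Tasissa, Cai, Gavriyelov and Hamm \cite{rana} recover $D$ from a few columns and prove that multidimensional scaling (MDS) is stable under this recovery. Their theorem assumes that the measures are isometric to points of $\R^d$, which forces $\rank D\le d+2$. They close by asking which conditions make a Wasserstein distance matrix approximately low rank, or give it fast spectral decay.

Several lines of work bear on this question without answering it. Wasserstein space over $\R^3$ does not embed well into Hilbert space \cite{ann}, while large subsets of it have bi-H\"older embeddings \cite{lm}. Such obstructions disappear for densities bounded above and below, where $\W_2$ is bi-Lipschitz equivalent to a Hilbert norm \cite{peyre}. Matrices generated by sufficiently analytic functions of latent vectors have small entrywise approximate rank \cite{udell,budzinskiy}, but these results do not say whether $\W_2^2$ is such a function. The spectrum of MDS has been analyzed for particular metric spaces, such as spheres and projective spaces \cite{limmemoli,mastepanov}. We know of no sharp rate for a class of measures in dimension $n\ge2$ that is defined by regularity alone.

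Here we find this rate for H\"older densities. One might expect it to be polynomial, since smooth densities near the uniform one embed into Hilbert space with distortion close to $1$. Theorem \ref{thm:main} shows that it is logarithmic, and gives matching upper and lower bounds on the exponent. Theorem \ref{thm:blur} then gives a condition on the individual measures, which blurring always enforces, under which few columns do suffice. It needs neither a Euclidean isometry nor incoherence.

\section{Technical background}

\subsection{Optimal transport}
We work on $\T^n=\R^n/(2\pi\Z)^n$ and integrate against the uniform probability measure, so the uniform density is $1$. A density on the Euclidean cube $Q=[0,\pi]^n$ is identified with its extension to $\T^n$ that is even in each coordinate. This preserves $\W_2$, because couplings on $Q$ can be reflected and the folding map $\T^n\to Q$ is $1$-Lipschitz.

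For $\beta>0$ and $M>1$, let $\F_\beta(\T^n)$ be the set of densities with $f\ge 1/M$ and $\|f\|_{C^\beta}\le M$, where $C^\beta$ means $C^{\beta-1,1}$ for integer $\beta$. Let $\F_\beta(Q)$ consist of its even members. For $\beta>1$ this imposes a boundary condition on $Q$, which holds for instance for densities that are constant near the boundary.

When $T-\id$ is periodic, write $T^*g=(g\circ T)\det\nabla T$. We use four standard facts.

\smallskip\noindent\textbf{(F1)} \cite{cordero,caffarelli}, in the uniform form of \cite[Section 2.2]{manole}. Let $\beta\notin\Z$ and $f,g\in\F_\beta(\T^n)$. The optimal map is $T=\id+\nabla\varphi$ with $\varphi$ periodic, it satisfies $T^*g=f$, and $\W_2^2(f,g)=\int|T-\id|^2f$. For a constant $C=C(n,\beta,M)$, both Kantorovich potentials have $C^{\beta+2}$ norm at most $C$, and $C^{-1}I\preceq\nabla T\preceq CI$. Conversely, a $C^1$ map of this form with $\nabla T\succ0$ and $T^*g=f$ is optimal.

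\smallskip\noindent\textbf{(F2)} \cite[Section 1]{peyre}. Let $\|\cdot\|_{-1}$ be the norm dual to $\|\nabla\cdot\|_{L^2}$. If $c_0\le f,g\le c_1$, then
\[
c_1^{-1}\|f-g\|_{-1}^2\le\W_2^2(f,g)\le c_0^{-1}\|f-g\|_{-1}^2 .
\]
Also, since the cost is bounded, $\W_2^2$ is Lipschitz in each argument for the $L^1$ norm.

\smallskip\noindent\textbf{(F3)} Piola's identity gives the following formulas, familiar from Moser's work \cite{moser}. For a vector field $v$ and $T_t=(1-t)T'+tT$,
\begin{align}
T^*(\dv v)&=\dv\big(\adj(\nabla T)\,v\circ T\big),\label{eq:piola}\\
T^*g-T'^*g&=\dv\big(A_g(T',T)(T-T')\big),\qquad A_g(T',T)=\int_0^1 g(T_t)\adj(\nabla T_t)\,dt.\label{eq:flux}
\end{align}
The second follows by differentiating $T_t^*g$ in $t$. By approximation, both hold in the sense of distributions when $T,T',v$ are $C^1$ and $g$ is continuous.

\smallskip\noindent\textbf{(F4)} \cite[Chapter 8]{gt}. Let $0<\eta<1$ and let $A$ be a uniformly positive definite $C^\eta$ matrix field. For a vector field $Z$, let $P_AZ$ be the gradient of a periodic function that solves $\dv(A\,P_AZ)=\dv Z$. Then $P_A$ is bounded on $C^\eta$, with norm controlled by $n$, $\eta$, the ellipticity and $\|A\|_{C^\eta}$. We write $P=P_I=\nabla\Delta^{-1}\dv$.

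\subsection{Low-rank approximation}
For a class $\F$ of densities, define
\[
e_\infty(r)=\sup_{D}\ \inf_{\rank R\le r}\ \max_{i,j}|D_{ij}-R_{ij}|,\qquad
e_2(r)=\sup_{D}\ \frac1N\Big(\sum_{j>r}\sigma_j(D)^2\Big)^{1/2}.
\]
The suprema run over all $N$ and all matrices $D_{ij}=\W_2^2(f_i,f_j)$ with $f_1,\dots,f_N\in\F$. By the Eckart--Young theorem, $e_2(r)$ is the corresponding root mean square error, so $e_2(r)\le e_\infty(r)$.

On an interval the problem is easy. There $\W_2$ is the $L^2$ distance between quantile functions, which are bounded and monotone. Projecting them onto step functions with $r-2$ equal steps changes their inner products by $O(1/r)$. Hence $e_\infty(r)=O(1/r)$, with no smoothness assumption.

\subsection{Nystr\"om method}
Given row and column sets $I,J$ with $D(I,J)$ invertible, the two-sided Nystr\"om approximation is $D(:,J)D(I,J)^{-1}D(I,:)$. It is exact when $|I|=\rank D$. Goreinov and Tyrtyshnikov \cite{gortyr} proved that, for any matrix $D$, if $D(I,J)$ is invertible and has the largest absolute determinant among $r\times r$ submatrices, then
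\begin{equation}\label{eq:gt}
\|D-D(:,J)D(I,J)^{-1}D(I,:)\|_{\max}\le(r+1)^2\inf_{\rank R\le r}\|D-R\|_{\max}.
\end{equation}

\vspace{0.08in}
\noindent\textbf{Notations} A \emph{kernel} is a function of a pair $(f,g)$ of densities. It has rank at most $r$ if it is a sum of $r$ products $a(f)b(g)$. The operator $\Delta^{-1}$ is zero on constants. We write $S_\Lambda$ for a smooth radial Fourier cutoff, equal to $1$ for $|\xi|\le\Lambda/2$ and to $0$ for $|\xi|\ge\Lambda$. It is uniformly bounded on H\"older spaces, and for $0\le t<t'$,
\[
\|F-S_\Lambda F\|_{C^t}\lesssim\Lambda^{t-t'}\|F\|_{C^{t'}},\qquad \|S_\Lambda F\|_{C^{t'}}\lesssim\Lambda^{t'}\|F\|_\infty.
\]
Implied constants may depend on the class and on an auxiliary exponent $\eta$.

\section{Approximate rank}

\begin{theorem}\label{thm:main}
Let $\beta>0$, $M>1$ and $\kappa=(2\beta+2)(n+2\beta+1)/n$. As $r\to\infty$:
\begin{enumerate}
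\item[(a)] For $\F_\beta(\T^n)$ with $n\ge1$, both $e_\infty(r)$ and $e_2(r)$ equal $(\log r)^{-\kappa+o(1)}$.
\item[(b)] For $\F_\beta(Q)$ with $n\ge2$, we have $e_\infty(r)=(\log r)^{-\kappa+o(1)}$ and $e_2(r)\ge(\log r)^{-C(n,\beta)}$.
\end{enumerate}
Each lower bound is attained by $N=r^{1+o(1)}$ densities with $\|f_i-1\|_{C^\beta}=o(1)$, and remains true if errors on the diagonal are ignored.
\end{theorem}

A Nystr\"om estimate from $c$ columns has rank at most $c$ before its diagonal is reset. The squared distances of points in $\R^d$, whether they come from MDS, Gram matrix completion or a learned embedding, have rank at most $d+2$. For accuracy $\eps$ in every entry, all these methods therefore need $c$ or $d$ to be at least $\exp(\eps^{-1/\kappa+o(1)})$ in the worst case.

The lower bounds on $e_2$ give matrices with $\sigma_r(D)/N\ge r^{-1/2-o(1)}$, while every matrix with bounded entries has $\sigma_r(D)/N\lesssim r^{-1/2}$. The examples can also be rounded to images with $(\log N)^{O(1)}$ pixels, because moving mass to a grid changes $\W_2^2$ by at most a constant times the mesh.

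Both halves of the proof use two frequencies $L\ll K$. Detail at frequency $K$ contributes $K^{-2\beta-2}$ to $\W_2^2$, and this contribution oscillates when the optimal map moves by $1/K$. At frequency $L$ each density has $L^n$ degrees of freedom, and their interaction moves the map by $L^{-2\beta-1}$ times a normalized inner product. The fine detail resolves single terms of this inner product when $K\approx L^{n+2\beta+1}$. At that point the rank is about $\exp(L^n)$ and the error is about $L^{-n\kappa}$.

\subsection{Proof of the upper bound}
It suffices to treat the torus. Since $\kappa$ is continuous in $\beta$, we may decrease $\beta$ slightly, adjust $M$, and assume $\beta\notin\Z$. Fix $0<\eta\le\beta/(n\kappa+4)$, let $L$ be large, and put $K=L^{n+2\beta+1}$. We construct a kernel of rank at most $\exp(L^{n+5\eta})$ that is within $O(L^{-n\kappa})$ of $\W_2^2$ on $\F_\beta\times\F_\beta$. Letting $\eta\to0$ then gives the upper bounds.

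\medskip\noindent\emph{Step 1: removing high frequencies.}
For large $K$, the densities $S_Kf$ satisfy the hypotheses of (F1) with a larger $M$. If $\psi$ is bounded in $C^{\beta+2}$, then
\[
\Big|\int\psi\,(f-S_Kf)\Big|=\Big|\int(\psi-S_{K/2}\psi)(f-S_Kf)\Big|\lesssim K^{-2\beta-2}=L^{-n\kappa}.
\]
Use the optimal potentials of $(f,g)$ in the dual problem for $(S_Kf,S_Kg)$, and conversely. This shows that the two costs differ by $O(L^{-n\kappa})$. From now on all densities have frequencies $|\xi|\le K$.

\medskip\noindent\emph{Step 2: blocks and linearization.}
The fields $u_f=\nabla\Delta^{-1}f$ are bounded in $C^{\beta+1}$. By the entropy bound for H\"older balls \cite{kt}, we can partition the class into $\exp(O(L^n))$ sets, on each of which $\|u_f-u_{f'}\|_\infty\le L^{-\beta-1}$. Ranks add over the products of two such sets. So we fix one product, called the block, and a pair $(f_\circ,g_\circ)$ in it.

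Let $T_\circ$ be the optimal map of this pair, and put
\[
A_\circ=g_\circ(T_\circ)\adj(\nabla T_\circ),\qquad P_\circ=P_{A_\circ}.
\]
Let $(f,g)$ be any pair in the block, with optimal map $T$. By \eqref{eq:piola} and \eqref{eq:flux},
\begin{equation}\label{eq:lin}
\dv\big(A_g(T_\circ,T)(T-T_\circ)\big)=\dv Z,\qquad
Z=u_f-u_{f_\circ}-\adj(\nabla T_\circ)\,(u_g-u_{g_\circ})\circ T_\circ .
\end{equation}
Interpolation between $C^0$ and $C^{\beta+1}$ gives $\|Z\|_{C^\eta}\lesssim L^{\eta-\beta-1}$ and $\|g-g_\circ\|_\infty\lesssim L^{-\beta}$. By (F1), the matrix field in \eqref{eq:lin} is uniformly elliptic and bounded in $C^\eta$. So (F4) gives
\begin{equation}\label{eq:close}
\|T-T_\circ\|_{C^\eta}\lesssim L^{\eta-\beta-1}.
\end{equation}

Suppose that a map $T'$ satisfies $\|T'-\id\|_{C^{\beta+1}}\lesssim1$ and $\|T'-T_\circ\|_\infty\lesssim L^{\eta-\beta-1}$. Every map $T_t$ between $T'$ and $T$ satisfies the same bounds. Thus $\|\nabla T_t-\nabla T_\circ\|_\infty\lesssim L^{\eta-\beta}$ by interpolation, and
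\[
\|g(T_t)-g_\circ(T_\circ)\|_\infty\lesssim L^{-\beta}+L^{(\eta-\beta-1)\min(\beta,1)}\lesssim L^{-\beta}.
\]
So $A_g(T',T)-A_\circ$ is $O(L^{\eta-\beta})$ in $C^0$ and $O(1)$ in $C^\beta$. Interpolating again,
\begin{equation}\label{eq:coef}
\|A_g(T',T)-A_\circ\|_{C^\eta}\lesssim L^{2\eta-\beta}.
\end{equation}

Put $\widetilde T_0=T_\circ+P_\circ Z$. By \eqref{eq:lin},
\[
T-\widetilde T_0=P_\circ\big[(A_\circ-A_g(T_\circ,T))(T-T_\circ)\big].
\]
Therefore \eqref{eq:close} and \eqref{eq:coef} give $\|T-\widetilde T_0\|_\infty\lesssim\delta_0$, where $\delta_0:=L^{3\eta-2\beta-1}$.

\medskip\noindent\emph{Step 3: an iteration with smoothing.}
Let $\delta_j=\delta_0L^{-j\eta}$ and $\Lambda_j=\delta_j^{-1/(\beta+1)}$. Let $J$ be the first index with $\delta_J\le L^{-n\kappa}$. Then $J$ does not depend on $L$, and $\Lambda_j\le L^{n\kappa+1}$ for $j\le J$. Smoothing at each step, as in a Nash--Moser scheme, define
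\begin{equation}\label{eq:iter}
T_j=\id+S_{\Lambda_j}(\widetilde T_j-\id),\qquad
\widetilde T_{j+1}=T_j+P_\circ\nabla\Delta^{-1}(f-T_j^*g_j),\qquad g_j=S_{1/\delta_j}g.
\end{equation}
All these maps differ from $\id$ by gradients of periodic functions. We claim that for $j\le J$,
\begin{equation}\label{eq:acc}
\|\widetilde T_j-T\|_\infty\lesssim\delta_j,\qquad\|T_j-T\|_\infty\lesssim\delta_j,\qquad\|T_j-\id\|_{C^{\beta+1}}\lesssim1.
\end{equation}
The first bound implies the other two, by the properties of $S_\Lambda$ and (F1), and it holds for $j=0$. Assume it for $j$. Then $\|T_j-T\|_{C^\eta}\lesssim\delta_j\Lambda_j^\eta$, and \eqref{eq:coef} applies to $T'=T_j$. Since $f=T^*g$, (F3) gives
\[
T-\widetilde T_{j+1}=P_\circ\Big[(A_\circ-A_g(T_j,T))(T-T_j)-\adj(\nabla T_j)\,(u_g-S_{1/\delta_j}u_g)\circ T_j\Big].
\]
Its $C^\eta$ norm is $O(L^{2\eta-\beta}\Lambda_j^\eta\delta_j+\delta_j^{\beta+1-\eta})$. By the choice of $\eta$ this is $O(\delta_{j+1})$, which proves \eqref{eq:acc}.

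\medskip\noindent\emph{Step 4: the rank of the iterates.}
Say that a complex kernel on the block has \emph{weight} $\omega\ge1$ if it is bounded by $L^{O(1)}$ and, for every fixed $C$, lies within $L^{-C}$ of a kernel of rank at most $\exp(\omega(\log L)^{O(1)})$. The constants must be uniform in the block and in parameters such as $x$ and $\xi$. Weights obey three rules.
\begin{enumerate}
\item[(R1)] A sum of $L^{O(1)}$ kernels of weight $\omega$ has weight $\omega$. So does a product of $O(1)$ of them.
\item[(R2)] Let $k_x$ have weight $\omega$ and be $\eta$-H\"older in $x\in\T^n$ with constant $L^{O(1)}$. Applying to $x\mapsto k_x$ a linear functional on $C(\T^n)$, of norm $L^{O(1)}$ and independent of $(f,g)$, gives a kernel of weight $\omega$.
\item[(R3)] If $k$ is real, has weight $\omega$ and satisfies $|k|\lesssim B$, then $e^{\ii k}$ has weight $(1+B)\omega$.
\end{enumerate}
Rule (R1) holds because rank is subadditive and submultiplicative. Rule (R2) reduces to (R1) by a partition of unity at scale $L^{-C'}$ with $C'$ large. For (R3), substitute an approximant of $k$ into the Taylor polynomial of the exponential of degree $O(B+C\log L)$. This is the polynomial method for approximate rank; see \cite{leeshraibman}.

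We claim that the coordinates of $T_j(x)$ have weight
\[
\omega_j=\min\{L^{j\eta},\,K\delta_0L^\eta\}.
\]
By \eqref{eq:lin}, $T_0(x)$ is a function of $f$ plus a function of $g$. So the claim holds for $j=0$, and $e^{\ii\xi\cdot T_0(x)}$ has rank one for every $\xi$. Assume the claim up to $j$, and expand
\[
g_j(T_j(x))=\sum_{|\xi|\le\min(1/\delta_j,K)}\widehat g_j(\xi)\,e^{\ii\xi\cdot T_0(x)}\prod_{i=1}^je^{\ii\xi\cdot(T_i(x)-T_{i-1}(x))}.
\]
By \eqref{eq:acc} and (R3), the $i$th factor of the product has weight
\[
(1+|\xi|\delta_{i-1})\,\omega_i\le\omega_j+|\xi|\delta_0L^\eta\le2\omega_{j+1}.
\]
Hence $g_j(T_j(x))$ has weight $\omega_{j+1}$. The entries of $\nabla T_j(x)$ have weight $\omega_j$ by (R2), because $T_j-\id=S_{2\Lambda_j}(T_j-\id)$. So $(f-T_j^*g_j)(x)$ has weight $\omega_{j+1}$. The operator $P_\circ\nabla\Delta^{-1}$ is bounded on $C^0$ and is fixed on the block. Thus (R2) and \eqref{eq:iter} prove the claim for $j+1$.

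Finally,
\[
\W_2^2(f,g)=\int|T_J-\id|^2f+O(L^{-n\kappa}),
\]
and the integral has weight $K\delta_0L^\eta=L^{n+4\eta}$. Taking the real part of its approximant at most doubles the rank. Summing over the $\exp(O(L^n))$ blocks gives the required kernel.\qed

\subsection{Proof of the lower bound}
We store two vectors $a,z$ in $p$ small cells. Their interaction displaces a distant region by a weighted inner product of $a$ and $z$. It is the same quadratic interaction that gives Wasserstein space its curvature \cite{lott}, which is present on the circle \cite{circle} and absent on an interval. We then place a fine grating in the distant region of both densities. The cost of aligning the two gratings is an oscillating function of the displacement.

\medskip\noindent\emph{The cells.}
Fix $0<\eta<1$ and let $p\to\infty$. Let $G$ be the Green function of $\T^n$, so that $\Delta G$ is the Dirac mass at $0$ minus $1$. We choose a scale $L$, a finite group $\Gamma$ of isometries, centers $y_1,\dots,y_p$, and a point $x_0$ with a fixed open neighborhood $\mathcal O$. The balls $B(\gamma y_i,1/L)$, for $\gamma\in\Gamma$, are the cells. We require that they are disjoint and stay a fixed distance from $\mathcal O$, that $p|\Gamma|\asymp L^n$, and that
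\begin{equation}\label{eq:green}
|H(y_i)|\gtrsim1,\qquad\text{where}\quad H(y)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}e_1\cdot\nabla^2G(x_0-\gamma y)\,(\nabla\gamma)\,e_1 .
\end{equation}
\begin{itemize}
\item \emph{Cube, $n\ge2$.} Let $\Gamma$ be the group of $2^n$ coordinate reflections and let $x_0$ be the center of $Q$. Near $x_0$, the function $H(y)$ is $2^{-n}\partial_1^2G(x_0-y)$ plus a smooth function. So $|H(x_0+te_2)|\to\infty$ as $t\to0$. Fix a small closed ball in the interior of $Q$ that misses $x_0$ and on which $|H|\ge1$. Take $3/L$-separated centers in it, with $L\asymp p^{1/n}$, and let $\mathcal O$ be a small ball around $x_0$.
\item \emph{Torus.} Let $m=\lceil L^\eta\rceil$, and let $\Gamma$ be the translations by multiples of $2\pi/m$ in the last $n-1$ coordinates. Take $x_0=0$, $\mathcal O=\{|x_1|<1/2\}$, and $3/L$-separated centers in $[1,2]\times[0,1/m]^{n-1}$, with $L^{n-(n-1)\eta}\asymp p$. Here $H(y)$ is a Riemann sum for the mean of $\partial_1^2G$ over the last $n-1$ coordinates. That mean is $-1$ away from $x_1=0$.
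\end{itemize}
The remaining parameters are
\[
\lambda=\log L,\qquad\delta=\frac{L^{-\beta}}{\lambda},\qquad\alpha=\frac{\delta^2}{L},\qquad K=\frac{\lambda p}{\alpha},\qquad b=\frac{K^{-\beta}}{\lambda},\qquad\ell=L^{-\eta}.
\]
Fix a nonzero real radial $U\in C_c^\infty(B(0,1))$, and put $\chi(x)=U((x-x_0)/\ell)$. Let $\eps_0=b^2K^{-2}\int\chi^2$ on the torus, and $2^n$ times this on the cube. Then
\begin{equation}\label{eq:sizes}
L^{1+2\beta}\le K\le L^{n+2\beta+1+o(1)},\qquad\eps_0\ge L^{-n\kappa-n\eta-o(1)},\qquad p\gtrsim L^{n(1-\eta)}.
\end{equation}

For $a\in\{0,1\}^p$ and $z\in\mathbb C^p$ with $|z_i|\le1$, define $\Gamma$-invariant functions $u,v$ that vanish outside the cells by
\[
u(x)=z_i\,\delta L^{-2}U(L(x-y_i)),\qquad v(x)=a_i\,\delta L^{-2}(\partial_1U)(L(x-y_i))\qquad\text{on }B(y_i,1/L).
\]
Put $f_z=1+\Delta u$ and $g_a=1+\Delta v$. For real $z$ these are densities within $O(1/\lambda)$ of $1$ in $C^\beta$. All estimates below are uniform in $a$ and $z$.

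\begin{lemma}\label{lem:disp}
There is a field $w=\nabla\varphi$, with $\varphi$ smooth, periodic and $\Gamma$-invariant, that is polynomial in $z$, is real for real $z$, and has the following properties.
\begin{enumerate}
\item[(i)] For every $k\ge0$, $\|\nabla^kw\|_\infty\le\delta L^{k-1+o(1)}$ and $\|w\|_{C^k(\mathcal O)}\le\alpha L^{o(1)}$.
\item[(ii)] For real $z$, $\|(\id+w)^*g_a-f_z\|_\infty=o(\eps_0)$.
\item[(iii)] There are $c>0$ and real numbers $\theta_i$, independent of $a$ and $z$, with $|\theta_i|\gtrsim1$ and
\[
Kw_1(x)=\lambda\sum_{i=1}^p\theta_ia_iz_i+O(pL^{-c})\qquad\text{for }|x-x_0|\le\ell.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F=O_L(t)$ if $\|\nabla^kF\|_\infty\le tL^{k+o(1)}$ for every $k$. The operator $P$ preserves this property, since it commutes with derivatives and is bounded on $C^\gamma$ for every small $\gamma>0$. Fix a large integer $J$, and let $g^{[J]}(x;y)$ be the Taylor polynomial of $y\mapsto g_a(x+y)$ of degree $J$. Define
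\[
\mathcal N(w)=\int_0^1g^{[J]}(x;tw)\adj(I+t\nabla w)\,w\,dt-w .
\]
Each monomial of $\mathcal N(w)$ is a component of $w$ times at least one factor of the form $\nabla w$ or $\partial^\nu(g_a-1)w^\nu$, where $0\le|\nu|\le J$. So if $w,w'=O_L(\delta/L)$ and $w-w'=O_L(t)$, then
\[
\mathcal N(w)=O_L(\alpha),\qquad\mathcal N(w)-\mathcal N(w')=O_L(\delta t).
\]
Put
\[
w^{(0)}=\nabla(u-v),\qquad w^{(j+1)}=w^{(0)}-P\mathcal N(w^{(j)}),\qquad w=w^{(J)}.
\]
These fields are gradients of $\Gamma$-invariant functions and are polynomial in $z$. By induction, $w^{(j+1)}-w^{(j)}=O_L(\alpha\delta^j)$. This gives the first part of (i).

For the second part, take fixed open sets $\mathcal O_0\Supset\dots\Supset\mathcal O_J=\mathcal O$ that miss the cells. On $\mathcal O_0$ we have $w^{(0)}=0$ and $g_a=1$. Suppose that all derivatives of $w^{(j)}$ are at most $\alpha L^{o(1)}$ on $\mathcal O_j$. Then the same holds for $\mathcal N(w^{(j)})$, which is also bounded by $\alpha L^{o(1)}$ everywhere. Split it with a cutoff supported in $\mathcal O_j$ and equal to $1$ near $\overline{\mathcal O}_{j+1}$. Since $P$ maps $C^{k+1}$ to $C^k$ and its kernel $\nabla^2G$ is smooth away from $0$, the bound follows for $w^{(j+1)}$ on $\mathcal O_{j+1}$.

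For real $z$, formula \eqref{eq:flux} and Taylor's theorem give
\[
(\id+w)^*g_a-f_z=\dv\big(w^{(J)}-w^{(J+1)}\big)+O(\delta^{J+2})=O(\delta^{J+1}).
\]
For $J$ large this proves (ii).

For (iii), note that
\[
\mathcal N(w^{(0)})=\Delta v\;w^{(0)}+\tfrac12\big((\dv w^{(0)})I-\nabla w^{(0)}\big)w^{(0)}+O(\alpha\delta),
\]
and that this field vanishes outside the cells. Every compactly supported $\psi$ satisfies $\int\Delta\psi\,\nabla\psi=\int\nabla^2\psi\,\nabla\psi=0$. So the quadratic part has integral over $B(y_i,1/L)$ equal to
\[
\int_{B(y_i,1/L)}\Delta v\,\nabla u=-c_U\,a_iz_i\,\alpha L^{-n}e_1,\qquad c_U=(2\pi)^{-n}\int_{\R^n}|\nabla\partial_1U|^2>0.
\]
The other components vanish because $U$ is radial. Now freeze the kernel of $P$ at the center of each cell and sum over $\Gamma$:
\[
w_1^{(1)}(x_0)=c_U\,\alpha L^{-n}|\Gamma|\sum_iH(y_i)a_iz_i+O\big(\alpha(\delta+L^{-1})\big).
\]
Replacing $w^{(1)}$ by $w$ and $x_0$ by $x$ adds an error of at most $\alpha(\delta+\ell)L^{o(1)}$. By \eqref{eq:green}, (iii) holds with $\theta_i=c_U\,p|\Gamma|L^{-n}H(y_i)$.
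\end{proof}

\noindent\emph{The gratings.}
Let $w_*$ be a real polynomial in $x-x_0$ of bounded degree, with coefficients $o(1)$. It does not depend on $a$ or $z$, and will be chosen in Lemma \ref{lem:flat}. Put
\[
h=\chi\cos K(x_1+w_*),\qquad h'=\chi\cos Kx_1,\qquad\sigma=bK^{-2}\Delta h,\qquad\tau=bK^{-2}\Delta h'.
\]
On the cube, extend these functions evenly. Both $\sigma$ and $\tau$ have mean zero and $C^\beta$ norm $O(1/\lambda)$. For real $z$ define
\[
X(a,z)=\frac{\int\chi^2e^{\ii K(w_1-w_*)}}{\int\chi^2},\qquad
Y(a,z)=1-\frac{\W_2^2(f_z+\sigma,g_a+\tau)-\W_2^2(f_z,g_a)}{\eps_0}.
\]

\begin{lemma}\label{lem:grating}
$Y=\operatorname{Re}X+o(1)$.
\end{lemma}

\begin{proof}
Let $T=\id+w$, $g=g_a$ and $f=T^*g$. By Lemma \ref{lem:disp}(ii) and (F2), we may replace $f_z$ by $f$.

The function $\Phi=|x|^2/2+\varphi$ has Hessian $I+o(1)$. So does its Legendre transform $\Phi^*=|y|^2/2+\widetilde\varphi$, where $\widetilde\varphi$ is periodic. Thus on $\R^n\times\R^n$,
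\[
|x-y|^2+2\varphi(x)+2\widetilde\varphi(y)=2\big(\Phi(x)+\Phi^*(y)-x\cdot y\big)=(1+o(1))|T(x)-y|^2.
\]
Minimize over lifts of $y$, and then over couplings. For all densities $f',g'$ this gives
\begin{equation}\label{eq:bregman}
\W_2^2(f',g')+2\int\varphi f'+2\int\widetilde\varphi g'=(1+o(1))\,\W_2^2(T_\#f',g').
\end{equation}
The right side is zero for $(f',g')=(f,g)$.

By Lemma \ref{lem:disp}(i) and the inverse function theorem, the $k$th derivatives of $\Delta\varphi$ and $\Delta\widetilde\varphi$ are $O(L^k)$. Each integration by parts in $x_1$ against a grating therefore gains a factor $L/K\le L^{-2\beta}$. So $\int\varphi\sigma$ and $\int\widetilde\varphi\tau$ are $o(\eps_0)$. All densities involved are $1+o(1)$, and composition with $T$ changes $\|\nabla\cdot\|_{L^2}$ by a factor $1+o(1)$. Hence \eqref{eq:bregman} and (F2) give
\begin{equation}\label{eq:diff}
\W_2^2(f+\sigma,g+\tau)-\W_2^2(f,g)=(1+o(1))\|\sigma-T^*\tau\|_{-1}^2+o(\eps_0).
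\end{equation}

By \eqref{eq:piola}, $T^*\Delta h'=\dv\big((I+o(1))\nabla(h'\circ T)\big)$. Also $\|\dv Z\|_{-1}\le\|Z\|_{L^2}$, with equality for gradients. Therefore
\[
\|\sigma-T^*\tau\|_{-1}=bK^{-2}\Big(\|\nabla(h-h'\circ T)\|_{L^2}+o(K\ell^{n/2})\Big).
\]
Since $|w|=o(\ell)$, this gradient is supported in $B(x_0,2\ell)$ and, on the cube, in the mirror images of this ball, which contribute equally. On $B(x_0,2\ell)$ it equals
\[
-K\chi\,(\sin\psi-\sin\psi')\,e_1+o(K),\qquad\psi=K(x_1+w_*),\quad\psi'=K(x_1+w_1).
\]
Finally,
\[
(\sin\psi-\sin\psi')^2=1-\cos(\psi'-\psi)+\cos(\psi+\psi')-\tfrac12\cos2\psi-\tfrac12\cos2\psi'.
\]
After one integration by parts, the last three terms contribute $o(\ell^n)$ against $\chi^2$. So \eqref{eq:diff} equals $\eps_0(1-\operatorname{Re}X+o(1))$.
\end{proof}

\noindent\emph{The spectrum.}
For a $2^p\times2^p$ matrix $R$, let $\mean R$ be the mean of its entries, and let $\|R\|_{S_t}$ be the $\ell^t$ norm of the singular values of $2^{-p}R$. In the rest of this section, products, powers and absolute values of matrices are entrywise. We have $\|R\|_{S_2}^2=\mean{|R|^2}$, and H\"older's inequality for Schatten norms gives
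\begin{equation}\label{eq:holder}
|\mean{R\Psi}|\le\|R\|_{S_{4/3}}\|\Psi\|_{S_4}\le(\rank R)^{1/4}\|R\|_{S_2}\|\Psi\|_{S_4}.
\end{equation}
We use this with the test matrix
\[
\Psi=X|X|^{2q},\qquad q=\lceil\lambda^2\rceil,
\]
in the manner of the generalized discrepancy method \cite{leeshraibman}. The factor $|X|^{2q}$ concentrates $\Psi$ on the entries where $|X|$ is close to $1$.

\begin{lemma}\label{lem:spec}
There is a list $\mathcal Z$ of $2^p$ points of $[-1,1]^p$ such that, for every choice of $w_*$, the matrices indexed by $\{0,1\}^p\times\mathcal Z$ satisfy
\[
\|\Psi\|_{S_4}+\|X\Psi\|_{S_4}\le2^{-p/4+o(p)}.
\]
\end{lemma}

\begin{proof}
For $k\in\{1,2\}$ and points $x^1,\dots,x^{2q+k}\in B(x_0,\ell)$, put
\[
\Theta(a,z)=K\sum_{j\le q+k}w_1(x^j)-K\sum_{j>q+k}w_1(x^j).
\]
This is a polynomial in $z$. By Lemma \ref{lem:disp}(iii), it equals $k\lambda\sum_i\theta_ia_iz_i+o(p)$ on the whole complex polydisc.

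Let $z$ be uniform on $[-1,1]^p$, and fix $a,a'$. For each $i$ with $a_i\ne a_i'$, move the path of integration in $z_i$ to the unit semicircle on which $\theta_i(a_i-a_i')\operatorname{Im}z_i\ge0$. Since $\int_0^\pi e^{-c\lambda\sin t}\,dt=O(1/\lambda)$, we obtain
\[
\Big|\mathbb E_z\,e^{\ii(\Theta(a,z)-\Theta(a',z))}\Big|\le e^{o(p)}(C/\lambda)^{\|a-a'\|_1}.
\]
The mean square of the right side over $a,a'$ is $e^{o(p)}\big((1+C^2/\lambda^2)/2\big)^p=2^{-p+o(p)}$.

Draw the points of $\mathcal Z$ independently and uniformly. Then $\|e^{\ii\Theta}\|_{S_4}^4$ is the mean square over $a,a'$ of the corresponding empirical averages, each of which has variance at most $2^{-p}$. Hence $\mathbb E\|e^{\ii\Theta}\|_{S_4}\le2^{-p/4+o(p)}$.

Average $\|e^{\ii\Theta}\|_{S_4}$ over independent points $x^j$ with density proportional to $\chi^2$, and add the results for $k=1,2$. Fix a list $\mathcal Z$ for which this sum is at most its expectation. The matrices $\Psi$ and $X\Psi$ are the same averages of $e^{\ii\Theta}$ multiplied by unimodular scalars, and $w_*$ enters only through those scalars. The triangle inequality finishes the proof.
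\end{proof}

\begin{lemma}\label{lem:flat}
One can choose $w_*$ so that $|X|\ge1-O(1/K)$ on a fraction $\pi_0$ of $\{0,1\}^p\times\mathcal Z$. Here $\pi_0=1$ on the torus and $\pi_0\ge L^{-O(1)}$ on the cube.
\end{lemma}

\begin{proof}
It suffices that $w_1-w_*$ be constant on $B(x_0,\ell)$ up to $O(K^{-2})$.

On the cube, Lemma \ref{lem:disp}(i) shows that a Taylor polynomial of $w_1$ of bounded degree has this accuracy on $B(x_0,\ell)$, and that its coefficients are $o(1)$. Drop its constant term and round the other coefficients to multiples of $K^{-2}$. There are $L^{O(1)}$ possible outcomes, and we let $w_*$ be the most frequent.

On the torus take $w_*=0$. Let $\bar w(x_1)$ be the mean of $w$ over the last $n-1$ coordinates. Since $w$ is a gradient, $\bar w=\bar w_1e_1$. In those coordinates all nonzero frequencies of $w$ have size at least $m$. So Lemma \ref{lem:disp}(i) gives $\|w-\bar w\|_{C^1(\mathcal O)}=O(m^{-k})$ for every $k$, and in particular this norm is $O(K^{-2})$. On $\mathcal O$, Lemma \ref{lem:disp}(ii) says that $\det(I+\nabla w)=1+O(K^{-2})$. Hence $\bar w_1'=O(K^{-2})$ there, as required.
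\end{proof}

\noindent\emph{End of the proof.}
By Lemma \ref{lem:flat}, $\mu:=\mean{|\Psi|}\ge\pi_0/2\ge L^{-O(1)}$. Jensen's inequality and the choice of $q$ give
\[
\mean{|X|^{2q+2}}\ge\mu^{1+1/(2q+1)}=(1-o(1))\mu.
\]
Lemma \ref{lem:spec} and \eqref{eq:holder}, applied to the all-ones matrix, give $\mean{X\Psi}=o(\mu)$. Since $2(\operatorname{Re}X)\Psi=|X|^{2q+2}+X\Psi$, Lemma \ref{lem:grating} yields
\[
|\mean{Y\Psi}|\ge(\tfrac12-o(1))\mu .
\]
Given $r$, choose $p=(1+o(1))\log_2r$ so that $r^{1/4}\|\Psi\|_{S_4}=o(\mu)$. This is possible by Lemma \ref{lem:spec}.

Let $R$ have rank at most $2r+1$. If $\|R\|_{S_2}\le3$, then \eqref{eq:holder} gives $|\mean{(Y-R)\Psi}|\ge\mu/3$. Since $|\Psi|\le1$, it follows that
\begin{equation}\label{eq:far}
\|Y-R\|_{\max}\ge\tfrac13,\qquad\|Y-R\|_{S_2}\ge\tfrac16\pi_0 .
\end{equation}
If $\|R\|_{S_2}>3$, then \eqref{eq:far} holds because $|Y|\le2$.

Take as data the $N=4\cdot2^p=r^{1+o(1)}$ densities $f_z$, $f_z+\sigma$, $g_a$ and $g_a+\tau$, for $z\in\mathcal Z$ and $a\in\{0,1\}^p$. The matrix $\eps_0(1-Y)$ is the difference of two off-diagonal blocks of $D$. Any rank-$r$ approximation of $D$ therefore gives an approximation of $Y$ of rank at most $2r+1$. By \eqref{eq:far},
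\[
e_\infty(r)\gtrsim\eps_0,\qquad e_2(r)\gtrsim\pi_0\eps_0 .
\]
By \eqref{eq:sizes}, $\eps_0\ge(\log r)^{-(\kappa+\eta)/(1-\eta)-o(1)}$. Letting $\eta\to0$ slowly gives the sharp lower bounds. Taking $\eta=1/2$ gives the bound for $e_2$ on the cube. This proves Theorem \ref{thm:main}.\qed

\section{An algorithm for blurred data}

The lower bound needs gratings whose amplitude is polynomial in their wavelength, and blurring removes these. For $s\ge1$, $t>0$ and $M>1$, let $\mathcal A_s$ be the class of densities on $\T^n$ or $Q$ with
\[
f\ge1/M,\qquad|\widehat f(\xi)|\le Me^{-t|\xi|^s}\quad(\xi\in\Z^n).
\]
Convolving an arbitrary probability measure with a Gaussian of fixed width, using periodic or reflecting boundary conditions, gives a member of $\mathcal A_2$. The constants $t$ and $M$ then depend only on the width and on $n$.

Algorithm \ref{alg} selects its rows and columns from a small random submatrix. We measure cost by the number of transport problems solved, and make no claim about the running time of the determinant maximization.

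\begin{algorithm}[h!]
\textbf{Input:} Densities $\{f_i\}_{i=1}^N$, rank $r$

Draw $m=\lceil\sqrt N\rceil$ row indices and $m$ column indices, independently and uniformly, and compute this submatrix of $D$

Among its invertible submatrices of order at most $r$, choose $D(I,J)$ of largest order and then of largest absolute determinant, breaking ties by a fixed ordering of the pairs $(I,J)$

Compute $D(:,J)$ and $D(I,:)$

\textbf{Output:} $D_\est=D(:,J)D(I,J)^{-1}D(I,:)$
\caption{Nystr\"om recovery with sampled pivots}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:blur}
For the class $\mathcal A_s$ there are $c,C>0$ such that
\[
e_2(r)\le e_\infty(r)\le C\exp\big(-c(\log r)^{1+s/n}\big).
\]
For $0<\eps<1/2$ there is a rank $r\le\exp\big(C(\log\frac1\eps)^{n/(n+s)}\big)=\eps^{-o(1)}$ with the following property. On any $N$ densities in $\mathcal A_s$, Algorithm \ref{alg} computes $O(rN)$ distances, and the expected fraction of entries with $|D_{ij}-(D_\est)_{ij}|>\eps$ is at most $2r/\sqrt N$.
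\end{theorem}

\begin{proof}
We use the method of sparse Taylor expansions from parametric PDEs \cite{cohendevore}. Let $\mathcal H$ be the complex Banach space of mean-zero functions with norm $\sum_\xi|\widehat h(\xi)|e^{t|\xi|/2}$. Its elements are bounded and holomorphic on $|\operatorname{Im}x|<t/2$, and $\mathcal A_s$ is compact in $1+\mathcal H$.

Fix $f_\circ,g_\circ\in\mathcal A_s$, with optimal map $\id+\nabla\varphi_\circ$. Consider
\[
(\varphi,f,g)\mapsto(\id+\nabla\varphi)^*g-f
\]
for complex mean-zero $\varphi\in C^{5/2}$ and $f,g\in1+\mathcal H$. Near $(\varphi_\circ,f_\circ,g_\circ)$ this map is holomorphic, because the Taylor series of $g$ converges in the Banach algebra $C^{1/2}$. It takes values in the mean-zero functions of $C^{1/2}$. Its derivative in $\varphi$ is the uniformly elliptic operator $\dv(A_\circ\nabla\cdot)$, which is invertible.

The implicit function theorem gives a holomorphic solution $\varphi(f,g)$. For real data it is real by uniqueness, and optimal by (F1). So $\int(\nabla\varphi\cdot\nabla\varphi)f$ is a bounded holomorphic extension of $\W_2^2$ to a product of balls around $f_\circ$ and $g_\circ$. By compactness, the radius $\rho$ and the bound can be taken independent of the pair.

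Choose $c_0>0$ so small that $\sum_{\xi\ne0}c_0e^{-5t|\xi|^s/8}e^{t|\xi|/2}<\rho$. Partition $\mathcal A_s$ into finitely many sets, on each of which the numbers $\zeta_\xi=\widehat f(\xi)-\widehat f_\circ(\xi)$ satisfy $|\zeta_\xi|\le c_0e^{-3t|\xi|^s/4}$ for some member $f_\circ$. This is possible because the condition is automatic for large $|\xi|$. On a product of two such sets, Cauchy's estimates on the polydisc with radii $c_0e^{-5t|\xi|^s/8}$ give
\[
\W_2^2(f,g)=\sum_\nu c_\nu(g)\zeta^\nu,\qquad|c_\nu(g)\zeta^\nu|\lesssim e^{-E(\nu)},\qquad E(\nu)=\frac t8\sum_{\xi\ne0}\nu_\xi|\xi|^s .
\]
Here $\nu$ runs over finitely supported multi-indices. The expansion holds first for finitely supported $\zeta$, and then for all $\zeta$ by continuity and absolute convergence. Indeed, for $0<\gamma\le1$, comparison with an integral gives
\[
\sum_\nu e^{-\gamma E(\nu)}=\prod_{\xi\ne0}\big(1-e^{-\gamma t|\xi|^s/8}\big)^{-1}\le\exp(C\gamma^{-n/s}).
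\]
Let $E\ge1$. Taking $\gamma=E^{-s/(n+s)}$ shows that at most $\exp(CE^{n/(n+s)})$ terms have $E(\nu)\le E$. Taking $\gamma=1/2$ shows that the other terms sum to $O(e^{-E/2})$. Each term has rank one, so the bound on $e_\infty$ follows.

Now choose $r$ of the stated size with $(r+1)^2e_\infty(r)\le\eps$. The algorithm computes at most $m^2+2rN$ distances. To bound its error we use a sample compression argument \cite{lw}. Draw one more row $i$ and one more column $j$, and apply the selection rule to the enlarged sample. At most $r$ of the $m+1$ row draws are the only copy of a selected row, and likewise for columns. By exchangeability, with probability at least $1-2r/(m+1)$ the selected pair is already available in the original sample. It is then the pair chosen by the algorithm.

If its order is less than $r$, then that order is the rank of the enlarged submatrix, and the entry $(i,j)$ is recovered exactly. Otherwise \eqref{eq:gt}, applied to the enlarged submatrix, bounds the error at $(i,j)$ by $\eps$.
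\end{proof}

\section{Conclusion}
For H\"older densities, the rank needed to approximate Wasserstein distance matrices to entrywise accuracy $\eps$ is $\exp(\eps^{-1/\kappa+o(1)})$. For analytic or blurred densities it is $\eps^{-o(1)}$, and that many columns recover almost every entry. This answers the question of \cite{rana} for the two standard regularity classes. The lower bound is a worst-case asymptotic statement about low-rank estimators. For Lipschitz images $\kappa=10$, so it is consistent with the good performance at moderate accuracy reported in \cite{rana}. Two exponents remain undetermined: that of $e_2$ on the cube, where we have shown only that the decay lies between two powers of $\log r$, and the optimal one in Theorem \ref{thm:blur}.

\end{document}
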